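\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\prof}[1]{\langle #1\rangle}

\title{\bf Lower Bounds for Randomized Group Strategy-Proof\\ Facility Location with Candidate Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
We consider $n$ agents with private locations on a line, and $k$ identical facilities that must be built at candidates from a given finite set. For $k\le2$, the known group strategy-proof mechanisms are deterministic. We prove that their approximation ratios are optimal even among randomized mechanisms that are group strategy-proof in expectation. Under the maximum cost, no such mechanism has a ratio below $3$, for any $k$ and any $n>k$. Under the social cost, none has a ratio below $3$ for one facility and even $n$, or below $2n-3$ for two facilities and $n\ge6$. For $k\ge3$ and $n\ge k+19$, no such mechanism has a bounded ratio in the $r$-th moment, for any $r>1$ and either objective. In particular, none has a bounded ratio on every outcome. Without the restriction to candidates, a group strategy-proof mechanism is known that is within a factor $2$ of the optimal maximum cost on every outcome, for all $k$.

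\medskip
\noindent{\bf Keywords:} Facility location; Group strategy-proofness; Randomized mechanisms
\end{abstract}

\section{Introduction}

In a facility location game, agents report where they are, a mechanism places facilities, and each agent pays the distance to the closest one. A mechanism is strategy-proof (SP) if no agent gains by lying. It is group strategy-proof (GSP) if no coalition has a joint lie from which all of its members gain. For randomized mechanisms, gains are measured in expectation.

When facilities may be built anywhere on a line, randomization is compatible with group strategy-proofness and is very useful. For one facility it lowers the maximum-cost ratio from $2$ to $3/2$ \cite{PT}. For three or more facilities, anonymous deterministic SP mechanisms have unbounded ratio \cite{FTdet}. Yet the randomized Equal Cost mechanism of Fotakis and Tzamos \cite{FTrand} is GSP, and each of its outcomes has at most twice the optimal maximum cost.

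Tang, Wang, Zhang and Zhao \cite{TWZZ} study the games in which facilities may be built only at given candidate locations. On a line, their deterministic GSP mechanisms have maximum-cost ratio $3$ for one and two facilities, and social-cost ratio $2n-3$ for two facilities. They leave two gaps. For the maximum cost, their lower bound for randomized mechanisms is $2$, and they ask whether it can be attained. For the two-facility social cost, the lower bound is $n-2$, and it covers only deterministic mechanisms. We close both gaps for mechanisms that, like theirs, are GSP.

\medskip\noindent\textbf{Our results.}

All our lower bounds concern randomized GSP mechanisms on a line, and use finite candidate sets.

Under the maximum cost, the ratio is at least $3$ for every $k$ and every $n>k$. Under the social cost, it is at least $3$ for one facility and even $n$ (Theorem \ref{thm:one}). For two facilities and $n\ge6$, the social-cost ratio is at least $2n-3$, already with six candidates (Theorem \ref{thm:two}). These bounds match the deterministic upper bounds for $k\le2$; see Table \ref{tab}.

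For $k\ge3$ and $n\ge k+19$, the $r$-th moment of the ratio between the realized cost and the optimum cannot be bounded, for any $r>1$ (Theorem \ref{thm:three}). Thus Equal Cost has no counterpart with candidate locations, even if its guarantee on every outcome is weakened to bounded mean and variance. We do not settle the case $r=1$.

\begin{table}[htbp]
\centering
\caption{Randomized GSP mechanisms on a line. New bounds are in bold.}\label{tab}
\smallskip
\begin{tabular}{|c|c|c|}
\hline
Objective & Social cost & Maximum cost\\
\hline
$k=1$ & UB: $3$ \cite{FFG} & UB: $3$ \cite{TWZZ}\\
 & LB: $\mathbf 3$ ($n$ even) & LB: $\mathbf 3$ ($n\ge2$)\\
 & earlier LB: $2$ \cite{FFG} & earlier LB: $2$ \cite{TWZZ}\\
\hline
$k=2$ & UB: $2n-3$ \cite{TWZZ} & UB: $3$ \cite{TWZZ}\\
 & LB: $\mathbf{2n-3}$ ($n\ge6$) & LB: $\mathbf 3$ ($n\ge3$)\\
 & earlier LB: $n-2$, deterministic only \cite{FTdet} & earlier LB: $2$ \cite{TWZZ}\\
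\hline
$k\ge3$ & \multicolumn{2}{c|}{\textbf{unbounded in the $r$-th moment} ($r>1$, $n\ge k+19$)}\\
\hline
\end{tabular}
\end{table}

The proofs use agents who stand almost midway between two consecutive candidates. Such an agent can switch sides at almost no cost, which is impossible when every point is a candidate. This forces a GSP mechanism to decide most disputes between two groups deterministically. With two facilities, we show that a group that wins such a dispute from the inner side wins it however the other agents are divided, and that two disjoint groups cannot have this power at consecutive scales. Each of the two main theorems follows by producing two such groups.

\medskip\noindent\textbf{Related work.}

Feldman \emph{et al.} \cite{FFG} treat one facility with candidates under the social cost. On a line, selecting the candidate closest to the median agent gives ratio $3$. This mechanism is GSP, since a coalition that moves the median in one direction contains an agent who does not want it moved that way. Their randomized Spike mechanism is SP with ratio $2$, so Theorem \ref{thm:one} separates GSP from SP. To our recollection, they also note that random dictatorship is not GSP here, because two agents can agree on a candidate between them. Lemma \ref{lem:dich} starts from the same deviation.

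The closest recent result is by Kanellopoulos and Voudouris \cite{KV}. In a model with heterogeneous facilities, they prove a maximum-cost lower bound of $3$ for universally SP mechanisms, using single-facility instances. Their proof decomposes the mechanism into deterministic SP mechanisms, which our hypothesis does not allow us to do.

\paragraph{The classic setting.} Procaccia and Tennenholtz \cite{PT} initiated the study of approximation ratios without payments. Constant social-cost ratios are achieved by randomized SP mechanisms for two facilities \cite{LSWZ} and, on a line, for three \cite{AMS}. Our use of widely separated scales, and of agents who jump between them, follows the deterministic lower bounds of Fotakis and Tzamos \cite{FTdet}.

\paragraph{Characterizations.} Coalitions are known to limit randomization in other models: voting with unrestricted preferences \cite{Bar}, peak-only voting with single-peaked preferences \cite{Mor}, and facility location in strictly convex spaces \cite{TYZ}. On the unconstrained line, Chan \emph{et al.} \cite{CLW} show that randomization does not improve the single-facility maximum-cost ratio under \emph{strong} group strategy-proofness. We assume only the usual, weaker notion. Our decisive sets are modeled on those in proofs of Arrow's theorem.

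\paragraph{Other settings.} Restricted facility locations are also studied by Sui and Boutilier \cite{SB}, with approximate incentive constraints, and by Walsh \cite{Wal}, with feasible regions that may differ between facilities.

\section{Model}

The agents $N=\{1,\dots,n\}$ have a location profile $\x\in\mathbb R^n$, and $M\subset\mathbb R$ is a finite public set of candidates. A mechanism $f$ maps each instance $(\x,M)$ to a distribution over outcomes $\y\in M^k$. For a point $t$, let $d(t,\y)=\min_j|t-y_j|$ and
$$h_\x(t)=\E_{\y\sim f(\x,M)}\,d(t,\y).$$
The function $h_\x$ is $1$-Lipschitz, and agent $i$ has cost $h_\x(x_i)$. We omit the subscript when the profile is clear. We write $\prof{A:a,\ B:b}$ for the profile with the agents of $A$ at $a$ and those of $B$ at $b$, and similarly for more groups. Agents who are held fixed are not listed.

The mechanism is \emph{GSP} if, whenever $\x'$ differs from $\x$ only on a nonempty coalition $G$, some $i\in G$ has $h_\x(x_i)\le h_{\x'}(x_i)$.

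\smallskip\noindent\textbf{Objectives.} The social cost is $SC=\sum_i d(x_i,\y)$, and the maximum cost is $MC=\max_i d(x_i,\y)$. For an objective $C$ with optimum $OPT$, the mechanism has \emph{ratio} $\rho$ if $\E\,C\le\rho\cdot OPT$ on every instance. It has ratio $\rho$ \emph{in the $r$-th moment} if $\E\,C^r\le(\rho\cdot OPT)^r$ on every instance. A ratio is \emph{bounded} if it is finite for the given $n$ and $k$. Since $MC\le SC\le n\cdot MC$, boundedness does not depend on the objective. Unless we say otherwise, $\rho$ and $OPT$ refer to the maximum cost.

\smallskip\noindent\textbf{Basic facts.} Let $f$ be GSP with bounded ratio $\rho$.
\begin{itemize}
\item[(F1)] If $\x'$ arises from $\x$ by moving some agents who are all at $t$, to arbitrary points, then $h_\x(t)\le h_{\x'}(t)$. We use this fact whenever we say that a group ``can report'' a point.
\item[(F2)] If the agents occupy at most $k$ candidates, then $OPT=0$, so these candidates are selected with probability $1$. Now let one group stand at a point whose unique closest candidate is $v$, and let the others stand at $v$ or at no more than $k-1$ further candidates. Then $v$ is selected with probability $1$, because the group can report $v$.
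\item[(F3)] $\Pr[MC\ge D]\le\rho\cdot OPT/D$. If the ratio is $\rho$ in the $r$-th moment, then also
$$\E[MC\cdot\mathbf 1_{MC\ge D}]\le(\rho\cdot OPT)^r/D^{r-1}.$$
\end{itemize}

\section{Single-facility location games}

We study one facility in a form that also applies to one cluster of a larger instance. The facility may leave such a cluster with a tiny probability. This adds the same amount to everyone's cost, and we have to allow for it.

\subsection{Isolated sets of candidates}

Let $K\subseteq M$, and call some of the agents \emph{active}. We say that $K$ is \emph{$D$-isolated} if all other candidates are at distance at least $D$ from $K$, and the inactive agents are fixed on exactly $k-1$ of those other candidates, pairwise at least $D$ apart.

A \emph{limit rule} on $K$ assigns to each profile $\x$ of the active agents a random point $Y\in K$ and a number $\beta\ge0$, with costs
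$$h_\x(t)=\E|t-Y|+\beta.$$
We require that it be GSP for these costs, and that $h(v)=0$ when all active agents report $v\in K$. Note that $h(v)=0$ means $Y=v$ and $\beta=0$. Facts (F1) and (F2), with $k=1$, hold for limit rules. Moreover, $h$ is convex, and it is affine between consecutive points of $K$.

\begin{lemma}\label{lem:limit}
Fix $n,k,\rho,K$ and the set of active agents. Take a sequence of GSP mechanisms with ratio $\rho$, together with candidate sets in which $K$ is $D$-isolated, where $D\to\infty$. Then there is a limit rule such that any finitely many of its values $h_\x(t)$ are limits of the corresponding values along a common subsequence.
\end{lemma}
\begin{proof}
Fix $\x$. Since $OPT$ is bounded, the event $MC<D/2$ has probability $1-o(1)$. On this event, for large $D$, the inactive agents use $k-1$ distinct facilities outside $K$, and the remaining facility is in $K$. Let $p_\x(v)$ be the probability that this event occurs with that facility at $v$. Let $\beta_\x\le\rho\cdot OPT$ be the contribution of the complementary event to the cost of one fixed active agent. As $d(\cdot,\y)$ is $1$-Lipschitz, for each fixed $t$ we have
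$$h_\x(t)=\sum_{v\in K}p_\x(v)\,|t-v|+\beta_\x+o(1).$$
The families $(p_\x,\beta_\x)_\x$ lie in a product of compact sets, so they have a cluster point by Tychonoff's theorem. It has the stated convergence property, and unanimity passes to it. A violation of GSP consists of finitely many strict inequalities, so it would already occur in the sequence.
\end{proof}

\subsection{Winning a gap}

Fix a limit rule, and divide the active agents into a nonempty \emph{left group} $U$ and a nonempty \emph{right group} $V$. Write $(s,t)$ for $\prof{U:s,\ V:t}$. A \emph{gap} is an interval $[u,v]$ between consecutive points of $K$. We say that $V$ \emph{wins} the gap if $h_{(u,v)}(v)=0$, and that $U$ wins it if $h_{(u,v)}(u)=0$. At most one of them does.

\begin{lemma}\label{lem:gap}
Let $[u,v]$ be a gap with length $\ell$ and midpoint $m$. If $\inf_{0<a<\ell/2}h_{(m-a,v)}(v)=0$, then $V$ wins the gap.
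\end{lemma}
\begin{proof}
For any profile, put $p=\Pr[Y\le u]$ and $\Delta=h(m)-\ell/2\ge0$. For $0\le a,b\le\ell/2$,
$$h(m-a)=\tfrac\ell2+a+\Delta-2pa,\qquad h(m+b)=\tfrac\ell2-b+\Delta+2pb.$$
Let the subscripts $0,1,2$ refer to the profiles $(m-a,v)$, $(m-a,m+b)$ and $(u,m+b)$. Given $\gamma\in(0,1)$, choose $a$ with $p_0\le\gamma^2$, and let $b=\gamma a$.

In profile $0$, $U$ can report $v$, so $\Delta_0\le2p_0a$. In profile $1$, $V$ can report $v$, so $\Delta_1+2p_1b\le\Delta_0+2p_0b$. Hence $p_1\le p_0(1+a/b)\le2\gamma$.

In profile $2$, $V$ can report $u$, so $\Delta_2\le2b$. In profile $1$, $U$ can report $u$, so $\Delta_1-2p_1a\le\Delta_2-2p_2a$. Hence $p_2\le p_1+b/a\le3\gamma$.

Finally, in $(u,v)$ the group $V$ can report $m+b$. Thus $h_{(u,v)}(v)\le\Delta_2+p_2\ell\le4\gamma\ell$ for every $\gamma$.
\end{proof}

\begin{lemma}\label{lem:dich}
If the gap $I$ lies to the left of the gap $I'$, then $V$ wins $I$ or $U$ wins $I'$.
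\end{lemma}
\begin{proof}
First let $I=[u,v]$ and $I'=[v,w]$, with lengths $\ell,\ell'$ and midpoints $m,m'$. In the profile $(m-a,m'+a)$, all active agents can jointly report $v$. By GSP, the cost of one of the groups is at most its distance to $v$. By symmetry, assume that this group is $V$ for arbitrarily small $a>0$.

For such an $a$, consider the profile $(m-a,m'-a)$. Here $V$ can report $m'+a$, so $h(m'-a)\le\ell'/2+3a$. Every candidate is at distance at least $\ell'/2-a$ from $m'-a$, and those at most $u$ are farther by at least $\ell$. So $\Pr[Y\le u]\le4a/\ell$.

Also, $U$ can report $v$, which yields $v$ by (F2). So $h(m-a)\le\ell/2+a$. Every candidate is at distance at least $\ell/2-a$ from $m-a$, and those at least $w$ are farther by at least $\ell'$. So $\beta+\ell'\Pr[Y\ge w]\le2a$.

Together these give $h_{(m-a,m'-a)}(v)=O(a)$. By (F1), $h_{(m-a,v)}(v)=O(a)$, and $V$ wins $I$ by Lemma \ref{lem:gap}.

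In general, if $U$ does not win $I'$, then $V$ wins the preceding gap. So $U$ does not win that gap either, and we continue to the left until we reach $I$.
\end{proof}

\begin{lemma}\label{lem:pivot}
Let $[u,v]$ and $[v,w]$ be gaps, and partition the active agents into nonempty sets $C,\{i\},A$. Suppose that $A\cup\{i\}$ wins $[u,v]$ as the right group, and $C\cup\{i\}$ wins $[v,w]$ as the left group. Let $s=(3u+v)/4$. Then $h(v)=0$ at $\x=\prof{C:s,\ i:v,\ A:w}$.
\end{lemma}
\begin{proof}
At $\prof{C:s,\ A\cup\{i\}:v}$ we have $h(u)\ge v-u$, by (F1) applied to $C$ at $u$. We also have $h(s)\le v-s$, since $C$ can report $v$. As $h$ is affine on $[u,v]$, it follows that $h(v)=0$ there.

So in $\x$, each of $A$ and $C$ obtains $v$ by reporting $v$. Hence $h_\x(w)\le w-v$ and $h_\x(s)\le v-s$. Their sum is at most $w-s$, which forces $\beta=0$ and $Y\in[s,w]$, that is, $Y\in\{v,w\}$. Now $h_\x(s)\le v-s$ gives $Y=v$.
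\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:one}
On a line, for all $k\ge1$ and $n>k$, no randomized GSP mechanism has a maximum-cost ratio below $3$. For $k=1$ and even $n$, none has a social-cost ratio below $3$.
\end{theorem}
\begin{proof}
We may assume that the ratio is bounded. Let $K=\{0,2,4\}$, place $k-1$ agents on further candidates $4+D,\dots,4+(k-1)D$, and take a limit rule as $D\to\infty$. Divide the other agents into groups $U$ and $V$. By Lemma \ref{lem:dich} and symmetry, assume that $V$ wins $[0,2]$. Let $0<a<1$. At $(0,1+a)$ the group $V$ can report $2$, so $Y=2$ and $\beta=0$.

If $k=1$ and $|U|=|V|$, this profile has social-cost ratio $(3-a)/(1+a)$, which tends to $3$ as $a\to0$.

For the maximum cost, consider $(-1,1+a)$, where $OPT\le1+a$. By (F1), $h(0)\ge2$. The group $V$ can report $0$, so $h(1+a)\le1+a$ by (F2). Convexity gives $h(-1)\ge2+\frac{1-a}{1+a}$. The expected maximum cost is at least the cost of an agent at $-1$, so the bound follows from Lemma \ref{lem:limit} as $a\to0$.
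\end{proof}

The next sections use the following finite form of the lemmas. A group \emph{$\epsilon$-wins} a gap if its cost is at most $\epsilon$ when the two groups stand at the respective endpoints.

\begin{corollary}\label{cor}
Given $n,k,\rho,K$ and $\epsilon>0$, there is $D$ such that the following holds for every GSP mechanism with ratio $\rho$, whenever $K$ is $D$-isolated.
\begin{itemize}
\item[(a)] For any left and right groups, and any gap $I$ to the left of a gap $I'$, the right group $\epsilon$-wins $I$ or the left group $\epsilon$-wins $I'$.
\item[(b)] Let $k=2$ and $n\ge4$, let exactly one agent be inactive, and let the social-cost ratio be at most a fixed $\alpha<2n-3$, on which $D$ may also depend. Take gaps $[u,v],[v,w]$ and any ordering of the active agents. Then some agent $i$, neither first nor last, satisfies $h(v)\le\epsilon$ at $\prof{C:(3u+v)/4,\ i:v,\ A:w}$. Here $A$ and $C$ are the agents before and after $i$.
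\end{itemize}
The same $D$ works for translates and reflections of $K$.
\end{corollary}
\begin{proof}
Otherwise there are counterexamples with $D\to\infty$, and we may assume that they involve the same agents, gaps and ordering. By Lemma \ref{lem:limit}, it suffices to prove the statements for their limit rule with $\epsilon=0$. Part (a) is then Lemma \ref{lem:dich}.

For (b), observe that no single agent wins a gap against the other $n-2$ active agents. If one did, she would still obtain her endpoint after moving to distance $a$ from the midpoint, on her side of it. For a gap of length $\ell$, the social cost would be $(n-2)\ell+\ell/2-a$, and the optimum at most $\ell/2+a$. This contradicts $\alpha<2n-3$ for small $a$.

Consider prefixes of the ordering as right groups. The first agent alone does not win $[u,v]$. The last agent alone does not win $[v,w]$ as the left group, so the first $n-2$ agents win $[u,v]$ by Lemma \ref{lem:dich}. Let $A\cup\{i\}$ be the shortest prefix that wins $[u,v]$, with $i$ its last member. Since $A$ does not win $[u,v]$, the left group $C\cup\{i\}$ wins $[v,w]$. Now apply Lemma \ref{lem:pivot}.

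For the last claim, translate the mechanism, and take the larger of the values of $D$ for $K$ and its mirror image.
\end{proof}

\section{Two-facility location games}

We now work with sequences of candidate sets of a fixed size, indexed by $T\to\infty$. All asymptotic notation refers to $T$, and $a\ll b$ means $a/b\to0$. Throughout, $f$ is GSP with bounded ratio $\rho$. We allow any $k\ge2$ in the lemmas, because Section \ref{sec:three} needs them too.

\subsection{Decisive groups}

A \emph{ladder} consists, up to translation and reflection, of candidates
$$-L<0<y_1<y_2<y_3,\qquad 1=y_1\ll y_2\ll y_3,$$
and of $k-2$ \emph{background} candidates occupied by fixed agents. The other agents are active. We require the following, for some $R\ge y_3$ with $R^2\ll L$.
\begin{itemize}
\item[(L1)] For $j=1,2$, every candidate is within $o(y_j)$ of $0$, or within $o(y_j)$ of $y_j$, or at distance $\gg y_j$ from both. At level $j$, we call the first two kinds \emph{near} $0$ and \emph{near} $y_j$.
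\item[(L2)] Every candidate other than $-L$ lies in $[0,R]$ or at distance $\gg L$ from $0$. The background candidates are at distance $\gg L$ from $0$ and from each other.
\item[(L3)] Either $M\subseteq\{-L\}\cup[0,R]$, or $f$ has ratio $\rho$ in the $r$-th moment for some $r>1$ with $R^r\ll L^{r-1}$.
\end{itemize}
Fix a ladder and a level $j\in\{1,2\}$.

\begin{lemma}\label{lem:pin}
Let $t=(\frac12+o(1))y_j$ and $s=(\sigma+o(1))y_j$, where $\sigma\in\{0,\frac14\}$. Suppose that a profile has $h(t)\le(\frac12+o(1))y_j$ and $h(s)\ge(1-\sigma-o(1))y_j$. Then with probability $1-o(1)$ there is a facility near $y_j$ and none near $0$. Moreover, $h(y_j)=o(y_j)$ and $h(0)\ge(1-o(1))y_j$.
\end{lemma}
\begin{proof}
Measure lengths in units of $y_j$. By (L1), $d(t,\y)\ge\frac12-o(1)$ for every outcome, and $d(t,\y)\gg1$ if no facility is near $0$ or $1$. By the bound on $h(t)$, outcomes of the latter kind have probability $o(1)$ and contribute $o(1)$ to $h(t)$. So they also contribute $o(1)$ to $h(s)$ and $h(1)$. If $\pi$ is the probability of a facility near $0$, then
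$$h(s)\le\pi\sigma+(1-\pi)(1-\sigma)+o(1).$$
Hence $\pi=o(1)$, and all the claims follow.
\end{proof}

Let $B$ be a nonempty set of active agents. A \emph{split} $(C,A)$ is a partition of the other active agents into two nonempty sets. We call $B$ \emph{decisive at level $j$ against $(C,A)$} if, for some $t=(\frac12+o(1))y_j$,
$$h(0)\ge(1-o(1))y_j\quad\text{at}\quad\prof{C:0,\ B:t,\ A:y_{j+1}}.$$
Informally, $A$ takes one facility, and $B$ draws the other one away from $C$.

\begin{lemma}\label{lem:dec}
Let $s\ge0$ be as in Lemma \ref{lem:pin}. If $h(y_j)=o(y_j)$ at $\prof{C:s,\ B:y_j,\ A:y_{j+1}}$, then $B$ is decisive at level $j$ against $(C,A)$.
\end{lemma}
\begin{proof}
Use units of $y_j$. Let $\eta\to0$ so slowly that $h(1)$ in the hypothesis, and the $o(1)$ distances in (L1), are $o(\eta)$. Move $B$ to $t=\frac12+\eta$. Since $B$ can report $1$, we get $h(t)\le\frac12-\eta+o(\eta)$. All candidates are at distance at least $\frac12-\eta-o(\eta)$ from $t$, and those not near $1$ are at distance at least $\frac12+\eta-o(\eta)$. So there is a facility near $1$ with probability $1-o(1)$.

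Here $OPT\le1$. By (F3), with probability $1-o(1)$ the other $k-1$ facilities serve $A$ and the background, and none is near $0$. Thus $h(s)\ge1-\sigma-o(1)$. By (F1), this remains true after $C$ moves to $0$. In that profile $B$ can report $0$, so $h(t)\le t$. Lemma \ref{lem:pin} gives $h(0)\ge1-o(1)$.
\end{proof}

Next, $C$ moves almost halfway to $-L$. We show that it then obtains a facility at $-L$, and that this facility is taken from $A$.

\begin{lemma}\label{lem:out}
Let $B$ be decisive at level $j$ against $(C,A)$, with the point $t$. Fix $\lambda\in(0,1)$ and put $z=-(L-\lambda y_j)/2$. At $\x=\prof{C:z,\ B:t,\ A:y_{j+1}}$,
$$h_\x(z)\ge|z|+(\lambda-o(1))y_j\qquad\text{and}\qquad h_\x(y_{j+1})\ge(1-o(1))y_{j+1}.$$
\end{lemma}
\begin{proof}
The unique closest candidate to $z$ is $0$, and the distance from $z$ to $-L$ is $|z|+\lambda y_j$. By (F1), $h_\x(0)\ge(1-o(1))y_j$. Since $B$ can report $0$, (F2) gives $h_\x(t)\le t$. Let $\mathcal E$ be the event that there is a facility near $y_j$ and none near $0$. By Lemma \ref{lem:pin}, $\Pr[\mathcal E]=1-o(1)$. Therefore
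\begin{equation}\label{eq:low}
h_\x(z)\ge|z|+(\lambda-o(1))y_j+(1-\lambda-o(1))\,y_j\Pr[\mathcal E\text{ and }{-L}\text{ is not selected}].
\end{equation}
This proves the first claim.

Suppose that $C$ reports $-L$. The reported profile has $OPT\le R$, and any outcome without $-L$ has $MC\ge L$ in it. We bound the excess of $d(z,\y)$ over $|z|+\lambda y_j$. Outcomes with $-L$ have no excess. Outcomes without $-L$ but with a facility in $[0,R]$ have excess at most $R$, and probability at most $\rho R/L$. The remaining outcomes have excess at most $MC$. By (L3) and (F3), they either do not exist or contribute at most $(\rho R)^r/L^{r-1}$. Hence
$$h_\x(z)\le|z|+\lambda y_j+o(1).$$

Comparing with \eqref{eq:low}, we see that at $\x$, with probability $1-o(1)$, one facility is at $-L$ and one is near $y_j$. Since $OPT\le L$ at $\x$, (L2) and (F3) show that with probability $1-o(1)$ the other $k-2$ facilities serve the background and are at distance $\gg L$ from $0$. The second claim follows.
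\end{proof}

\begin{lemma}\label{lem:any}
If $B$ is decisive at level $j$ against one split, then it is decisive at level $j$ against every split.
\end{lemma}
\begin{proof}
Let the true profile be $\x$ from Lemma \ref{lem:out}, and let $(C',A')$ be any split. The coalition $C\cup A$ can produce $\x'=\prof{C':0,\ B:t,\ A':y_{j+1}}$. There $OPT\le y_j$, so $h_{\x'}(y_{j+1})\le\rho y_j$, and every member of $A$ strictly gains for large $T$. By GSP, the members of $C$, who share one location, do not gain. Thus
$$|z|+h_{\x'}(0)\ge h_{\x'}(z)\ge h_\x(z)\ge|z|+(\lambda-o(1))y_j.$$
The profile $\x'$ does not depend on $\lambda$, and $\lambda<1$ is arbitrary.
\end{proof}

We may now call a group decisive without naming a split.

\begin{lemma}\label{lem:meet}
There are no disjoint sets $Q$ and $P$ such that $Q$ is decisive at level $1$, $P$ is decisive at level $2$, and at least two active agents lie outside $P\cup Q$.
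\end{lemma}
\begin{proof}
Suppose there are. Let $c$ be one of the remaining active agents, and $A\ne\emptyset$ the rest of them. By Lemma \ref{lem:any}, $Q$ is decisive against $(\{c\},P\cup A)$ with some point $t_1$, and $P$ is decisive against $(Q\cup\{c\},A)$ with some point $t_2$. Lemma \ref{lem:out} with $\lambda=\frac12$ gives
$$h_\x(y_2)\ge(1-o(1))y_2\quad\text{at}\quad\x=\prof{c:z,\ Q:t_1,\ P\cup A:y_2}.$$
The agents at $y_2$ can produce $\x'=\prof{c:z,\ Q:t_1,\ P:t_2,\ A:y_3}$.

By the decisiveness of $P$ and (F1), $h_{\x'}(0)\ge(1-o(1))y_2$. Let $\x''$ arise from $\x'$ by moving $P$ to $0$. In $\x''$ the group $Q$ can report $0$, so $h_{\x''}(t_1)\le t_1$ by (F2). Hence
$$h_{\x'}(t_2)\le h_{\x''}(t_2)\le(t_2-t_1)+t_1=t_2.$$
Lemma \ref{lem:pin} now gives $h_{\x'}(y_2)=o(y_2)$, which contradicts (F1).
\end{proof}

\subsection{Social-cost objective}

\begin{theorem}\label{thm:two}
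For two facilities on a line and $n\ge6$, no randomized GSP mechanism has a social-cost ratio below $2n-3$. This holds already for instances with six candidates.
\end{theorem}
\begin{proof}
Suppose that the ratio is $\alpha<2n-3$. Let $y_0=0$, $y_1=1$ and $y_2=T$. For $j=1,2$ in turn, choose $y_{j+2}\ge Ty_{j+1}$ so large that $y_{j+2}-y_{j+1}$ exceeds the value $D$ of Corollary \ref{cor} for $K=\{y_0,\dots,y_{j+1}\}$ and $\epsilon=1/T$. Let $L=y_4^3$ and
$$M=\{-L,y_0,y_1,y_2,y_3,y_4\}.$$
This is a ladder with $R=y_4$ and no background.

Fix $j\in\{1,2\}$, an agent $g$, and an ordering of the other agents. Put $s=(3y_{j-1}+y_j)/4$. Corollary \ref{cor}(b) gives an agent $i$, neither first nor last, with
$$h(y_j)\le1/T\quad\text{at}\quad\prof{C:s,\ i:y_j,\ A:y_{j+1},\ g:y_{j+2}}.$$
After passing to a subsequence, $i$ does not depend on $T$. By (F1), the bound still holds when $g$ stands at $y_j$, since she can report $y_{j+2}$. By Lemma \ref{lem:dec}, the pair $\{i,g\}$ is decisive at level $j$.

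Apply this with $j=2$ to obtain a pair $P$. Then apply it with $j=1$, an agent $g\notin P$, and an ordering that begins with one member of $P$ and ends with the other. The resulting pair $Q$ is disjoint from $P$. As $n\ge6$, this contradicts Lemma \ref{lem:meet}.
\end{proof}

\section{Games with three or more facilities}\label{sec:three}

Let $k\ge3$, and let $f$ be GSP with ratio $\rho$ in the $r$-th moment, where $r>1$. By Jensen's inequality it has ratio $\rho$, so the previous sections apply. We first show that a victory in one cluster survives the relocation of another cluster. During the move, a pair of nearby candidates $\xi,\xi'$ keeps the spare facility occupied.

\begin{lemma}\label{lem:move}
Let $s,t,\xi,\xi',\zeta,\zeta'$ be candidates, and let $k-3$ further candidates be occupied by fixed agents. Put $\ell=|s-t|$ and $\delta=|\xi-\xi'|$. Assume that for some $D$:
\begin{itemize}
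\item $\ell\ll\delta$ and $\delta^r\ll\ell D^{r-1}$;
\item every candidate is either \emph{local}, meaning within $o(\ell)$ of the segment between $s$ and $t$, or at distance at least $D$ from this segment;
\item $\xi,\xi',\zeta$ and the $k-3$ further candidates are not local, and are pairwise at least $\delta$ apart.
\end{itemize}
Suppose that $h(t)=o(\ell)$ at $\x^0=\prof{V:s,\ U:t,\ X:\xi,\ Z:\zeta}$, where the four groups are nonempty. Move $Z$, one agent $g\in V$, and any subset of $X$ to $t$. Distribute $V\setminus\{g\}$ arbitrarily among $s$, $\xi$ and $\zeta'$. Then $h(t)=o(\ell)$ in the resulting profile.
\end{lemma}
\begin{proof}
Obtain $\x^1$ from $\x^0$ by moving $g$ to $\xi'$. Obtain $\x^2$ by then moving $Z$ to $t$, and $\x^3$ by then distributing $V\setminus\{g\}$. The final profile $\x^4$ arises by moving $g$ and the chosen subset of $X$ to $t$. By (F1),
\begin{equation}\label{eq:chain}
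h_{\x^1}(s)\ge h_{\x^0}(s),\quad h_{\x^2}(t)\le h_{\x^1}(t),\quad h_{\x^3}(s)\ge h_{\x^2}(s),\quad h_{\x^4}(t)\le h_{\x^3}(t).
\end{equation}

The assumptions imply $\delta\ll D$. In $\x^0$ and $\x^2$ we have $OPT\le\ell$, and $k-1$ occupied non-local candidates are pairwise at least $\delta$ apart. An outcome with two local facilities therefore has $MC\ge\delta/2$, which has probability $o(1)$. Every other outcome has $d(s,\y)+d(t,\y)\ge\ell$. So
\begin{equation}\label{eq:ge}
h(s)+h(t)\ge(1-o(1))\ell\qquad\text{at }\x^0\text{ and }\x^2.
\end{equation}

In $\x^1$ and $\x^3$ we have $OPT\le\delta$. An outcome with a local facility has $d(s,\y)+d(t,\y)\le(1+o(1))\ell$. Any other outcome has $MC\ge d(t,\y)\ge D$ and $d(s,\y)+d(t,\y)\le\ell+2MC$. By (F3),
\begin{equation}\label{eq:le}
h(s)+h(t)\le(1+o(1))\ell+2(\rho\delta)^r/D^{r-1}=(1+o(1))\ell\qquad\text{at }\x^1\text{ and }\x^3.
\end{equation}

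Combining \eqref{eq:chain}, \eqref{eq:ge} and \eqref{eq:le}, we get
$$h_{\x^4}(t)\le h_{\x^3}(t)\le h_{\x^2}(t)+o(\ell)\le h_{\x^1}(t)+o(\ell)\le h_{\x^0}(t)+o(\ell)=o(\ell).$$
\end{proof}

\begin{theorem}\label{thm:three}
Let $k\ge3$, $n\ge k+19$ and $r>1$. On a line, no randomized GSP mechanism has a bounded ratio in the $r$-th moment, under either objective. This holds already for instances with $k+22$ candidates.
\end{theorem}
\begin{proof}
Suppose that $f$ is such a mechanism. We nest two ladders that face in opposite directions. Lemma \ref{lem:meet} for the outer ladder will make small groups decisive in the inner one.

\smallskip\noindent\emph{The candidates.} Let $y_0=0$ and $y_1=1$, and choose
$$1\ll\delta_1\ll y_2\ll\delta_2\ll y_3\ll L\ll y_2'\ll\delta_3\ll y_3'\ll L'\ll W\ll F$$
from left to right. Each number is taken large enough for (L1)--(L3), Lemma \ref{lem:move}, and Corollary \ref{cor} with $\epsilon=1/T$, as they are used below. This is possible because each requirement asks one number to exceed a function of $T$ and of earlier numbers.

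Put $q=y_3+1$, $p=q-y_2'$ and $p'=q-y_3'$. Let $H$ consist of the eleven points
$$p'<p-\delta_2<p-\delta_1<p<-L<0<1<y_2<y_3<q<q+L'.$$
Let $\bar H=\{-W-v:v\in H\}$ be its mirror image, and let
$$M=\bar H\cup H\cup\{F,\ F+\delta_3,\ 2F,\ 3F,\dots,(k-1)F\}.$$
One agent stays at each of the $k-3$ points $3F,\dots,(k-1)F$ throughout. These points belong to the background of both ladders.

The \emph{inner ladder} is $-L,0,1,y_2,y_3$, with $R=q$ and the additional background candidate $p$. The \emph{outer ladder} is $q+L',q,y_3,p,p'$, read from right to left with origin $q$. Its levels are $1,y_2',y_3'$, it has $R=y_3'$, and its additional background candidate is $F$.

\smallskip\noindent\emph{Step 1: a decisive group in the outer ladder.} Put one agent at $F$ and one at $2F$. Divide the remaining $n-k+1\ge20$ agents into two groups of size at least $10$. Apply Corollary \ref{cor}(a) to $K=\bar H\cup H$, the gap $[p,-L]$ and its mirror image. One of the groups $\epsilon$-wins while standing at $p$ or at the mirror image of $p$. Pass to a subsequence on which the same case occurs. The argument below does not depend on which side the remote candidates $F,2F,\dots$ lie, so the two cases are symmetric. Assume that $h(p)\le1/T$ with the group $U$ at $p$ and the group $V$ at $-L$.

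Partition $V$ into a set $S$ of eight agents, an agent $g_0$, and a nonempty set $A$. Let $P$ consist of $U$, $g_0$, and the two agents at $F$ and $2F$. Fix any $i\in S$. Apply Lemma \ref{lem:move} with
$$(s,t,\xi,\xi',\zeta,\zeta')=(-L,\ p,\ F,\ F+\delta_3,\ 2F,\ p').$$
The local candidates are those of $H\setminus\{p',q+L'\}$. We get
$$h(p)=o(y_2')\quad\text{at}\quad\prof{S\setminus\{i\}:-L,\ P:p,\ A:p',\ i:F}.$$
The point $-L$ is within $o(y_2')$ of $q$. By Lemma \ref{lem:dec}, $P$ is decisive at level $2$ of the outer ladder, with $i$ in the background.

\smallskip\noindent\emph{Step 2: single agents win the inner gaps.} Fix $c\in S\setminus\{i\}$, and put $Q=S\setminus\{i,c\}$ and $X=P\cup A$. Hold $X$ at $p$ and $i$ at $F$. Apply Corollary \ref{cor}(a) to $K=\{-L,0,1,y_2,y_3,q\}$, with left group $Q$ and right group $\{c\}$.

Suppose that $Q$ $\epsilon$-wins $[y_3,q]$ for infinitely many $T$. Along this subsequence, Lemma \ref{lem:dec} makes $Q$ decisive at level $1$ of the outer ladder. But $Q$ is disjoint from $P$, and $A\cup\{c\}$ contains two further active agents. This contradicts Lemma \ref{lem:meet}. So for large $T$, the agent $c$ $\epsilon$-wins every gap of $K$ to the left of $[y_3,q]$. In particular, for $j=1,2$,
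$$h(y_j)\le1/T\quad\text{at}\quad\prof{Q:y_{j-1},\ c:y_j,\ X:p,\ i:F}.$$

\smallskip\noindent\emph{Step 3: every triple is decisive in the inner ladder.} Fix $j\in\{1,2\}$ and $g\in Q$. Divide $Q\setminus\{g\}$ into nonempty sets $C$ and $A'$. Apply Lemma \ref{lem:move} to the last profile, with
$$(s,t,\xi,\xi',\zeta,\zeta')=(y_{j-1},\ y_j,\ p,\ p-\delta_j,\ F,\ y_{j+1}).$$
The local candidates are $y_0,\dots,y_j$. We get
$$h(y_j)=o(y_j)\quad\text{at}\quad\prof{C:y_{j-1},\ \{i,c,g\}:y_j,\ A':y_{j+1},\ X:p}.$$
By Lemma \ref{lem:dec}, $\{i,c,g\}$ is decisive at level $j$ of the inner ladder, with active set $S$ and with $X$ in the background. The sets $S$ and $X$ do not depend on $i,c,g$ or $j$. Hence every triple in $S$ is decisive at both levels. Since $|S|=8$, two disjoint triples contradict Lemma \ref{lem:meet}.
\end{proof}

\section{Conclusion}

For one and two facilities at candidate locations on a line, randomization does not improve the ratios $3$ and $2n-3$ of \cite{FFG,TWZZ} if group strategy-proofness is to be kept, for the values of $n$ in Table \ref{tab}. In particular, any mechanism attaining the maximum-cost ratio $2$ asked for in \cite{TWZZ} would have to be manipulable by coalitions. Our lower bounds do not apply to mechanisms that are only SP.

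For $k\ge3$ and $n\ge k+19$, a GSP mechanism with a bounded expected ratio, if one exists, must rely on rare outcomes of very high cost. The assumption $r>1$ is used only to discard such outcomes, in (L3) and in \eqref{eq:le}. We leave open whether Theorem \ref{thm:three} holds for $r=1$, and how far the assumptions on $n$ in Theorems \ref{thm:two} and \ref{thm:three} can be relaxed.

\begin{thebibliography}{99}

\bibitem{AMS} H. Aziz, S. Mackenzie, and M. Suzuki. Anchoring for truthfulness: The random-anchor volume mechanism for multi-facility location. arXiv:2608.16550, 2026.

\bibitem{Bar} S. Barber\`a. A note on group strategy-proof decision schemes. \emph{Econometrica}, 47(3):637--640, 1979.

\bibitem{CLW} H. Chan, J. Lin, and C. Wang. Strategyproof facility location with prediction: Minimizing the maximum cost. arXiv:2509.00439, 2025.

\bibitem{FFG} M. Feldman, A. Fiat, and I. Golomb. On voting and facility location. In \emph{Proceedings of ACM-EC}, pages 269--286, 2016. arXiv:1512.05868.

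\bibitem{FTrand} D. Fotakis and C. Tzamos. Strategyproof facility location for concave cost functions. In \emph{Proceedings of ACM-EC}, 2013. arXiv:1305.3333.

\bibitem{FTdet} D. Fotakis and C. Tzamos. On the power of deterministic mechanisms for facility location games. \emph{ACM Transactions on Economics and Computation}, 2(4):1--37, 2014.

\bibitem{KV} P. Kanellopoulos and A. A. Voudouris. Truthful two-facility location with candidate locations in metric spaces. arXiv:2610.18006, 2026.

\bibitem{LSWZ} P. Lu, X. Sun, Y. Wang, and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In \emph{Proceedings of ACM-EC}, pages 315--324, 2010.

\bibitem{Mor} S. Morimoto. Group strategy-proof probabilistic voting with single-peaked preferences. Research Paper Series No.~22, Tokyo Metropolitan University, 2020.

\bibitem{PT} A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4):1--26, 2013.

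\bibitem{SB} X. Sui and C. Boutilier. Approximately strategy-proof mechanisms for (constrained) facility location. In \emph{Proceedings of AAMAS}, pages 605--613, 2015.

\bibitem{TYZ} P. Tang, D. Yu, and S. Zhao. Characterization of group-strategyproof mechanisms for facility location in strictly convex space. arXiv:1808.06320, 2018.

\bibitem{TWZZ} Z. Tang, C. Wang, M. Zhang, and Y. Zhao. Mechanism design for facility location games with candidate locations. arXiv:2010.09640, 2020.

\bibitem{Wal} T. Walsh. Strategy proof mechanisms for facility location at limited locations. arXiv:2009.07982, 2020.

\end{thebibliography}
\end{document}
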